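# CONVEX FUNCTIONS WHICH ARE LIMITS OF NETWORK ENERGIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine the closed proper convex functions on $R^k$ which are epigraphical limits of the energies of finite networks with $k$ terminals, convex edge costs and arbitrarily many interior nodes. They are the functions satisfying a family of contraction inequalities of orders $m=1,2,\dots$. For three terminals the family reduces to submodularity and invariance under addition of constants. For four or more terminals the property is not local, and no bounded order suffices for all numbers of terminals. The same inequalities describe the Mosco closure in $L^p$, $1<p<\infty$, of the scalar convex functionals $\int f(x,\nabla u)\,dx$ of $p$-growth on a cube of dimension at least three, when no uniform bounds are imposed. Parallel results are proved for power-law networks and weighted $p$-Dirichlet integrals.

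*2020 Mathematics Subject Classification.* Primary 49J45; Secondary 90C25, 90C35, 31C45, 05B35.

*Key words and phrases.* Epi-convergence, Mosco convergence, network optimization, separable functions, nonlinear Dirichlet forms, submodularity.

**1. Introduction.** Convergence of epigraphs is the notion of limit suited to convex minimization. McLinden and Bergstrom [15] showed that in finite dimensions it survives the usual operations, under conditions placed on the limit alone. Among these operations are separable sums, composition with a linear transformation, and images under a linear transformation. Together they make up the construction behind network optimization, one of the applications those authors had in view. From a finite graph with $k$ distinguished nodes and a convex cost $\phi_e$ on each edge, they produce the function

$$N(x)=\inf\Big\{\sum_e\phi_e\big(u(e^+)-u(e^-)\big)\ \Big|\ u=x\text{ on the distinguished nodes}\Big\}.$$

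The results of [15] govern $N$ when the graph is fixed and the costs vary. In discretization, homogenization and circuit synthesis the graph varies too, and its size is unbounded. The basic question is then which functions can appear in the limit.

For costs $ct^2$ the answer is classical. Interior nodes can be eliminated, and the finite limits are the forms $\sum c_{rs}(x_r-x_s)^2$ with $c_{rs}\ge0$. The continuous counterpart is also known. Mosco [16] showed that limits of linear diffusion functionals are Dirichlet forms, and Camar-Eddine and Seppecher [5] proved that in dimension three every Dirichlet form vanishing on constants occurs.

For general convex costs, elimination of nodes fails; see [20] for this problem and [25] for power laws. Limits of nonlocal convex functionals may also lose their integral form [4]. What is known to persist is submodularity and invariance under constants, the properties underlying L-convex functions [17] and nonlinear Dirichlet forms [6]. But an example of Živný, Cohen and Jeavons [24], concerning minimum cuts, indicates that these do not suffice.

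We show that the limits are exactly the closed proper convex functions $E$ satisfying

$$\sum_{j=1}^mE\big(T_j(u_1,\dots,u_m)\big)\le\sum_{i=1}^mE(u_i)$$

for every $m$ and every map $T$ of $R^m$ which preserves order, commutes with addition of constants, and preserves the sum of the coordinates up to a constant. Submodularity is the case $T=(\max,\min)$. The same condition gives a nonlinear form of the theorem of Camar-Eddine and Seppecher.

The principle that expressibility by auxiliary variables is dual to inequalities of this kind comes from the theory of valued constraints over finite domains [7]. The Boolean version of our maps appears in [24]. Our proof adapts that principle to real potentials and to limits. For $p$-homogeneous energies, related inequalities were introduced as axioms by Kajino and Shimizu [11]. We show that a subfamily of theirs, with invariance under constants, already forces approximability by power-law networks.

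The material is arranged as follows. Definitions and two known theorems are collected in §2. The characterization is proved in §3. In §4 we show that with three terminals submodularity and invariance suffice, even if the networks must be planar. In §5 we show that in general neither a local test nor a bounded value of $m$ will do. Integral functionals are treated in §6, and power laws in §7.

**2. Definitions and background results.** Extended-real-valued functions $E_\alpha$ on $R^k$ *converge* to $E$, written $E_\alpha\to E$, if

- $\liminf E_\alpha(x_\alpha)\ge E(x)$ whenever $x_\alpha\to x$, and
- every $x$ is the limit of a sequence with $\limsup E_\alpha(x_\alpha)\le E(x)$.

On $L^p(\Omega)$, with $\Omega$ a cube and $1<p<\infty$, the first condition is required for weakly convergent sequences; this is *Mosco convergence*. We use the following standard facts; see [2, Chapter 3], [19, Chapter 7] and [23].

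(F1) Convergence of closed proper convex functions is metrizable. Thus limits of limits are limits.

(F2) An increasing sequence of such functions converges to its supremum, if that is proper. In particular, for closed proper convex $E$, the finite continuous convex functions
$$E^\nu(x)=\inf_y\{E(y)+\nu\|x-y\|_p^p\}$$
converge to $E$ as $\nu\to\infty$. We take $p=2$ until §6.

(F3) For convex functions on $R^k$ and a finite convex $E$, convergence to $E$ is equivalent to pointwise convergence on a dense set, and also to uniform convergence on compact sets.

(F4) Conjugation preserves convergence of closed proper convex functions.

A *network* consists of a finite set of nodes containing the *terminals* $1,\dots,k$, and finitely many edges. Each edge $e$ leads from a node $e^-$ to a different node $e^+$ and carries a closed proper convex function $\phi_e$ on $R$, its *law*. For a real function $u$ on the nodes and $x\in R^k$, put

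$$\mathcal E(u)=\sum_e\phi_e\big(u(e^+)-u(e^-)\big),\qquad N(x)=\inf\{\mathcal E(u)\mid u(r)=x_r,\ r=1,\dots,k\}.$$

We call $N$ the *energy* of the network. The network is *polyhedral* if $N$ is finite and each law is finite and piecewise linear, with finitely many pieces. The infimum is then attained. Joining networks at their terminals adds their energies, so polyhedral energies form a convex cone. This cone contains all constant functions.

Write $\mathbf 1=(1,\dots,1)$. A map $T:R^m\to R^m$ is a *Markov map* if

$$(2.1)\qquad a\le b\Rightarrow Ta\le Tb,\qquad T(a+t\mathbf 1)=Ta+t\mathbf 1,\qquad \sum_jT_j(a)-\sum_ia_i\ \text{ is constant}.$$

Such maps are familiar from nonlinear semigroup theory [3], [8]. If $u=(u_1,\dots,u_m)$ is a list of real functions on a set, $T_j(u)$ is the function obtained by applying $T_j$ at each point. Vectors in $R^k$ are regarded as functions on the terminals. A proper function $E$ on $R^k$ or $L^p(\Omega)$ is *$m$-Markov* if

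$$(2.2)\qquad \sum_{j}E(T_j(u))\le\sum_{i}E(u_i)$$

for all $u$ and all Markov maps of $R^m$. It is *completely Markov* if this holds for every $m$.

The maps $a\mapsto a+t$ and $(\max,\min)$ show that a completely Markov function is *invariant* and *submodular*:
$$E(x+t\mathbf 1)=E(x),\qquad E(x\vee y)+E(x\wedge y)\le E(x)+E(y).$$

Two known theorems will be needed.

**THEOREM 1.** *Let $(g_\iota)$ be a family of finite convex functions on a Euclidean space with no common direction of recession. If the system $g_\iota\le0$ has no solution, then some finite nonnegative combination of the $g_\iota$ has a positive infimum.*

This is a case of [18, Theorem 21.3].

For $0<d<n$, the *web* is the planar directed graph with sources $1,\dots,d$, sinks $d+1,\dots,n$, and inner vertices $(i,j)$ for $1\le i\le d<j\le n$. Edges lead from source $i$ to $(i,d+1)$, from $(i,j)$ to $(i,j+1)$ and $(i+1,j)$ when these exist, and from $(d,j)$ to sink $j$.

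**THEOREM 2.** *Let $P$ be a real function on the $d$-element subsets of $\{1,\dots,n\}$. Suppose that for all $i_1<i_2<i_3<i_4$ and all $(d-2)$-element sets $S_0$ containing none of them, the numbers $P_{rs}=P(S_0\cup\{i_r,i_s\})$ satisfy*

$$(2.3)\qquad P_{13}+P_{24}=\min\{P_{12}+P_{34},\ P_{14}+P_{23}\}.$$

*Then there are real weights on the edges of the web and a constant $\gamma$ such that, for every $S$, the number $P(S)-\gamma$ is the least total weight of a family of vertex-disjoint directed paths joining the sources not in $S$ to the sinks in $S$.*

This combines two results of Speyer and Williams: their parametrization of the positive tropical Grassmannian [21], and its description by (2.3) [22]. The latter was obtained independently in [1]. See also Danilov, Karzanov and Koshevoy [9].

**3. Limits of networks.** The rest of the paper is built around the next result. The function in it may take the value $+\infty$, and no regularity is assumed.

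**THEOREM 3.** *For a closed proper convex function $E$ on $R^k$ the following are equivalent:*

(a) *$E$ is a limit of network energies;*

(b) *$E$ is a limit of energies of polyhedral networks;*

(c) *$E$ is completely Markov.*

We first note that internal sources are needed only when the limit calls for them.

**COROLLARY 3A.** *If these conditions hold and $E\ge E(0)=0$, then the networks in* (b) *can be chosen with $\phi_e\ge\phi_e(0)=0$ on every edge.*

PROOF. By Lemma 2 below and (F1), we may replace $E$ by $E^\nu$. This function is differentiable, with value and gradient zero at the origin. Let $N_\alpha\to E$ as in (b).

In the $\alpha$th network take a minimizing potential for $x=0$, with differences $t_e$ along the edges. By optimality there are $z_e\in\partial\phi_e(t_e)$ such that $\sum z_e(u(e^+)-u(e^-))$ depends only on the terminal values $x$ of $u$. Write this sum as $y_\alpha\cdot x$. The laws
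$$\phi_e(t_e+t)-\phi_e(t_e)-z_et$$
have the required form, and their energy is $N_\alpha(x)-N_\alpha(0)-y_\alpha\cdot x$. This is nonnegative, so $y_\alpha\in\partial N_\alpha(0)$. Hence $y_\alpha\to0$ by [18, Theorem 24.5], and the new energies converge to $E$. $\square$

Three lemmas prepare the proof of the theorem.

LEMMA 1. A Markov map $T$ is Lipschitz, and is a uniform limit of smooth Markov maps. The Jacobian of a smooth Markov map is doubly stochastic. For every proper convex $\phi$ on $R$,
$$\sum_j\phi(T_ja-T_jb)\le\sum_i\phi(a_i-b_i).$$

PROOF. The first two conditions in (2.1) give
$$\min_i(a_i-b_i)\le T_ja-T_jb\le\max_i(a_i-b_i).$$
So $T$ is Lipschitz, and its mollifications, which again satisfy (2.1), converge uniformly. For a smooth map, (2.1) says that the Jacobian is nonnegative with row and column sums one. Integrating along a segment and passing to the limit, we get $Ta-Tb=A(a-b)$ for some doubly stochastic matrix $A$. Jensen's inequality finishes the proof. $\square$

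LEMMA 2. Fix a Markov map $T$, and let $E$ be closed proper convex on $R^k$ or $L^p(\Omega)$. If $E$ is a limit of network energies, or of proper functions satisfying (2.2), then $E$ satisfies (2.2). If $E$ satisfies (2.2), so does $E^\nu$.

PROOF. Let $N_\alpha\to E$ and $u_1,\dots,u_m\in\operatorname{dom}E$. There are potentials $w_i^\alpha$ on the $\alpha$th network whose terminal values tend to $u_i$, with $\limsup\mathcal E_\alpha(w_i^\alpha)\le E(u_i)$. Lemma 1, applied on each edge, gives
$$\sum_j\mathcal E_\alpha(T_j(w^\alpha))\le\sum_i\mathcal E_\alpha(w_i^\alpha).$$
The terminal values of $T_j(w^\alpha)$ tend to $T_j(u)$, so $\liminf\mathcal E_\alpha(T_j(w^\alpha))\ge E(T_j(u))$. This proves (2.2). The argument for the second kind of limit is the same.

Finally, if $E$ satisfies (2.2), then for any $v_1,\dots,v_m$ Lemma 1 with $\phi=|t|^p$ gives
$$\sum_jE^\nu(T_j(u))\le\sum_j\big[E(T_j(v))+\nu\|T_j(u)-T_j(v)\|_p^p\big]\le\sum_i\big[E(v_i)+\nu\|u_i-v_i\|_p^p\big].$$
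Take the infimum over the $v_i$. $\square$

The next lemma says that every linear inequality valid for networks comes from a map.

LEMMA 3. Let $\Phi$ be a family of finite nonnegative convex functions on $R$, some finite sum $\psi$ of which vanishes at $0$ and nowhere else. Let $u_1,\dots,u_m,v_1,\dots,v_l\in R^k$ and $\lambda_i,\mu_j>0$. Suppose that

$$(3.1)\qquad \sum_j\mu_jN(v_j)\le\sum_i\lambda_iN(u_i)$$

for every network whose laws are nonnegative multiples of members of $\Phi$. Then there is a map $S:R^m\to R^l$ with $S_j(u)=v_j$ for all $j$ and

$$(3.2)\qquad \sum_j\mu_j\phi(S_ja-S_jb)\le\sum_i\lambda_i\phi(a_i-b_i)\qquad(a,b\in R^m,\ \phi\in\Phi).$$

PROOF. Let $W$ be the disjoint union of the terminals and $R^m$. Extend $u_i$ to a function $U_i$ on $W$ by letting it be the $i$th coordinate on $R^m$. We seek extensions $V_j$ of the $v_j$ to $W$ such that

$$(3.3)\qquad \sum_j\mu_j\phi\big(V_j(w)-V_j(w')\big)-\sum_i\lambda_i\phi\big(U_i(w)-U_i(w')\big)\le0$$

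for all distinct $w,w'\in W$ and all $\phi\in\Phi$.

First restrict $w,w'$ to a finite set $W_0$ properly containing the terminals. Then (3.3) is a system of convex inequalities in finitely many unknowns. Since $\psi(t)\to\infty$ as $|t|\to\infty$, the inequalities with $w'$ equal to terminal $1$ have no common direction of recession. They also confine each $V(w)$ to a compact set independent of $W_0$.

Suppose the system has no solution. Theorem 1 attaches multipliers $c\ge0$ to finitely many triples $(w,w',\phi)$. For each triple draw an edge from $w'$ to $w$ with law $c\phi$. For some $\epsilon>0$, the resulting network on $W_0$ satisfies
$$\sum_j\mu_j\mathcal E(V_j)\ge\epsilon+\sum_i\lambda_i\mathcal E(U_i)\ge\epsilon+\sum_i\lambda_iN(u_i)$$
for all extensions $V_j$. Minimizing over each $V_j$ separately contradicts (3.1).

Thus the system is solvable on every $W_0$, and by Tychonoff's theorem it is solvable on $W$. Let $S$ be the restriction of $V$ to $R^m$. Then (3.2) holds. For a terminal $r$, take $w=(u_1(r),\dots,u_m(r))$ and $w'=r$ in (3.3). This gives $\sum_j\mu_j\psi(S_j(w)-v_j(r))\le0$, so $S_j(u)=v_j$. $\square$

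PROOF OF THEOREM 3. Clearly (b) implies (a), and (a) implies (c) by Lemma 2. Assume (c). By Lemma 2, (F1) and (F2), we may suppose $E$ finite. By (F3) it is enough to approximate $E$ by polyhedral energies on each finite subset of $R^k$.

Suppose this fails on some finite set. We separate the restriction of $E$ from the closure of the cone of restrictions of polyhedral energies. The separating functional annihilates constants, so its positive and negative parts have equal mass. We obtain points $u_i,v_j$ and positive weights, with $\sum\lambda_i=\sum\mu_j=1$, such that (3.1) holds for all polyhedral networks while

$$(3.4)\qquad \sum_j\mu_jE(v_j)>\sum_i\lambda_iE(u_i).$$

Apply Lemma 3 with $\Phi$ consisting of the functions $(t-c)_+$ and $(c-t)_+$, $c\in R$. Taking for $c$ the largest and the smallest of the numbers $a_i-b_i$ in (3.2), we find that every $S_ja-S_jb$ lies between them. So $S$ is continuous, preserves order, and commutes with addition of constants. Taking $|c|$ large shows that $\sum\mu_jS_j(a)-\sum\lambda_ia_i$ is constant.

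It remains to make the weights equal. Identify $R^m$, $R^l$ and $R^M$ with the step functions on three partitions of $[0,1)$ into intervals, of lengths $\lambda_i$, $\mu_j$ and $1/M$ respectively. Let $A:R^M\to R^m$ and $B:R^l\to R^M$ be given by averaging over intervals. Then $T=BSA$ is a Markov map of $R^M$.

Regard $u$ as an $R^k$-valued step function, and let $z_q$ be its value at $(q-1)/M$. As $M\to\infty$ we have $Az\to u$, and hence $S(Az)\to v$. The vectors $T_q(z)$ stay bounded, and $T_q(z)=S_j(Az)$ whenever the $q$th small interval lies inside the interval of length $\mu_j$. At most $l$ small intervals lie inside none of these. Since $E$ is continuous,
$$\frac1M\sum_qE(T_q(z))\to\sum_j\mu_jE(v_j),\qquad\frac1M\sum_qE(z_q)\to\sum_i\lambda_iE(u_i).$$
For large $M$, (3.4) now contradicts (2.2). $\square$

Condition (c) cannot be weakened to invariance and submodularity. The following is the example of [24], put in the present terms.

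EXAMPLE 1. On $R^4$ let
$$E(x)=\max_r x_r-\min_r x_r+\big(\min\{x_3,x_4\}-\max\{x_1,x_2\}\big)_+ .$$
Then $E(x)=\int f(\{r\mid x_r>t\})\,dt$, where $f$ is $0$ on the empty and full sets, $2$ on $\{3,4\}$, and $1$ otherwise. This set function is submodular, so $E$ is convex [13], submodular and invariant.

Define a map $\tau$ on the subsets of $\{1,\dots,5\}$, fixing the empty and full sets, as follows.

| Size | Exceptional sets | All other sets |
|---|---|---|
| 1 | $3\mapsto5,\quad 5\mapsto5$ | $\mapsto4$ |
| 2 | $24\mapsto34,\quad 35\mapsto35$ | $\mapsto45$ |
| 3 | $123\mapsto145,\quad 145\mapsto245$ | $\mapsto345$ |
| 4 | $1234\mapsto1345,\quad 1235\mapsto1345$ | $\mapsto2345$ |

It preserves size and inclusion. Hence $\{j\mid T_j(a)>t\}=\tau\{i\mid a_i>t\}$ defines a Markov map of $R^5$. This map sends the characteristic vectors of the terminal sets $12,13,14,23,24$ to those of $1,2,34,123,124$. Inequality (2.2) would read $6\le5$. So $E$ is not a limit of network energies.

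**4. Three terminals.** With one terminal fewer, the higher inequalities impose nothing new.

**THEOREM 4.** *A closed proper convex function $E$ on $R^3$ is a limit of network energies if and only if it is invariant and submodular. The networks can be taken polyhedral and planar, with the terminals on the outer face.*

PROOF. Necessity follows from Theorem 3. For sufficiency, replace $E$ by $E^\nu$, mollify, and add a small positive multiple of
$$Q(x)=\tfrac12\sum_{r<s}(x_r-x_s)^2.$$
These steps keep both properties. By (F1) we may therefore assume that $E$ is smooth and that $c_{rs}=-\partial_r\partial_sE$ is bounded below by a positive constant for $r\ne s$.

The function $e(\xi)=E(0,\xi_1,\xi_2)$ is then strongly convex on $R^2$, and its conjugate $g$ is finite and smooth. At corresponding points, invariance gives
$$\nabla^2e=\begin{pmatrix}c_{12}+c_{23}&-c_{23}\\-c_{23}&c_{13}+c_{23}\end{pmatrix},\qquad \nabla^2g=\frac1{\det\nabla^2e}\begin{pmatrix}c_{13}+c_{23}&c_{23}\\c_{23}&c_{12}+c_{23}\end{pmatrix}.$$
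Put $b_1=(0,0)$, $b_2=(1,0)$, $b_3=(0,1)$. The second formula shows that $\nabla^2g(b_j-b_i,b_l-b_i)\ge0$ for all $i,j,l$.

Let $\rho$ be a power of $2$, and set $h(y)=\rho\, g(y/\rho-\rho\mathbf 1)$. Integration over a parallelogram gives

$$(4.1)\qquad h(y+b_i+b_j)+h(y+b_i+b_l)\le h(y+2b_i)+h(y+b_j+b_l).$$

Up to sign, these are the rhombus inequalities for hives [12].

Take $d=3\rho^2$ and $n=3d$, and divide $\{1,\dots,n\}$ into three consecutive blocks $B_1,B_2,B_3$ of size $d$. For a $d$-element set $S$ put
$$P(S)=h\big(|S\cap B_2|,\,|S\cap B_3|\big).$$
We check (2.3). Among $i_1<i_2<i_3<i_4$, two consecutive members share a block. If these are $i_1,i_2$ or $i_3,i_4$, then $P_{13}+P_{24}=P_{14}+P_{23}$, and this is at most $P_{12}+P_{34}$ by (4.1). If they are $i_2,i_3$, then $P_{13}+P_{24}=P_{12}+P_{34}\le P_{14}+P_{23}$. So Theorem 2 supplies edge weights and a constant $\gamma$.

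Split each inner vertex of the web into an entrance and an exit, joined by an edge of weight zero. Merge the members of $B_r$ into a single terminal $r$. The graph remains planar, with the terminals on the outer face. Give every edge $a$ capacity one, and let its weight $w_a$ be the cost per unit of flow.

Let $C(y)$ be $\gamma$ plus the least cost of a flow from terminal $1$ delivering $y_1$ to terminal $2$ and $y_2$ to terminal $3$. This is a polyhedral convex function, with domain in the triangle $y\ge0$, $y_1+y_2\le d$. At integer $y$ there is an integral optimal flow, and integral flows are exactly the families of vertex-disjoint paths from sources to sinks in the web. Since $P(S)$ depends only on the amounts delivered, $C=h$ at all integer points of the triangle.

Consequently the convex function $g_\rho(y)=\rho^{-1}C(\rho y+\rho^2\mathbf 1)$ agrees with $g$ at any given dyadic point once $\rho$ is large. By (F3) and (F4),
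$$g_\rho^*(\xi)=\rho^{-1}C^*(\xi)-\rho(\xi_1+\xi_2)\ \to\ e(\xi).$$
By linear programming duality, the network with laws $(t-w_a)_+$ has energy $C^*(x_2-x_1,x_3-x_1)+\gamma$. Divide its laws by $\rho$, and add outer edges with affine laws from terminal $1$ to terminals $2$ and $3$. We obtain a planar polyhedral network with energy $g_\rho^*(x_2-x_1,x_3-x_1)$, and these energies converge to $E$. $\square$

**5. More than three terminals.** For smooth invariant functions on $R^3$, Theorem 4 is a test on the Hessian at each point. With more terminals there is no test of this sort, however many derivatives it uses.

LEMMA 4. Let $\xi\in R^k$ satisfy $\sum\xi_r=0$ and $\|\xi\|_1=2$, and let $\chi$ be a smooth function on $R$ with $|\chi''|\le\frac14$. Then $Q(x)+\chi(\xi\cdot x)$ is a network energy.

PROOF. Write $\xi=\pi-\pi'$, where $\pi,\pi'$ are probability vectors with disjoint supports. The function $\phi(t)=\chi(t)+t^2/8$ has $0\le\phi''\le\frac12$. Hence $\phi^*(t)-t^2$ is closed proper convex, and its conjugate $\psi$ satisfies
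$$\phi(t)=\inf_{t'}\{\psi(t')+\tfrac14(t-t')^2\}.$$
Take two interior nodes with potentials $w,w'$, and let
$$\mathcal E=\tfrac12\sum\pi_r(x_r-w)^2+\tfrac12\sum\pi'_r(x_r-w')^2+\psi(w-w').$$
Minimizing, and using $(\xi\cdot x)^2=-\sum_{r<s}\xi_r\xi_s(x_r-x_s)^2$, we get
$$N(x)=\chi(\xi\cdot x)+\tfrac12\sum_{r<s}\big(\pi_r\pi_s+\pi'_r\pi'_s-\tfrac14\xi_r\xi_s\big)(x_r-x_s)^2.$$
Each coefficient in parentheses is at most $1$. Quadratic edges between the terminals make up the difference. $\square$

**THEOREM 5.** *Let $E$ be a smooth invariant function on $R^k$ with $\partial_r\partial_sE<0$ for all $r\ne s$. Then each point has a neighborhood on which $E$ coincides with a finite convex limit of network energies. For every $k\ge4$ there is such an $E$, convex on $R^k$, which is not itself a limit of network energies.*

PROOF. Translation preserves the class of network energies, so consider the origin. Let $P$ be the second-order Taylor polynomial of $E$. For small $\epsilon>0$, the function $P-\epsilon Q$ is the energy of a network without interior nodes.

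Regard invariant functions as functions on $H=\mathbf 1^\perp$. Take a smooth compactly supported $\zeta$ on $H$ equal to $1$ near $0$, and put $g_\delta(x)=\zeta(x/\delta)(E-P)(x)$. Fourier inversion gives
$$g_\delta(x)=\int_H\cos(\omega\cdot x+\theta_\delta(\omega))\,w_\delta(\omega)\,d\omega,\qquad w_\delta\ge0.$$
The number $\kappa_\delta=\int\|\omega\|_1^2w_\delta(\omega)\,d\omega$ is unchanged when $g_\delta(x)$ is replaced by $\delta^{-2}g_\delta(\delta x)$. The latter functions are supported in a fixed compact set and tend to zero with all derivatives as $\delta\to0$. Hence $\kappa_\delta\le\epsilon$ for small $\delta$. Now
$$P+g_\delta=(P-\kappa_\delta Q)+\int_H\Big[Q+\frac{\cos(\omega\cdot x+\theta_\delta(\omega))}{\|\omega\|_1^2}\Big]\|\omega\|_1^2w_\delta(\omega)\,d\omega .$$
The bracket is a network energy by Lemma 4, with $\xi=2\omega/\|\omega\|_1$. Convexity and (2.2) are preserved under integration. So $P+g_\delta$, which equals $E$ near $0$, is a limit of network energies by Theorem 3.

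For the last assertion, view the function of Example 1 as a function on $R^k$, mollify it slightly, and add a small positive multiple of $Q$. The strict violation of (2.2) persists. $\square$

We next show that inequalities of arbitrarily high order are needed. The tool is a form of the inclusion–exclusion inequality known for strict gammoids [14] and flat geometries [10].

LEMMA 5. Let $u_1,\dots,u_M$ be potentials on a polyhedral network, and put $u_I=\min_{i\in I}u_i$. Then
$$\mathcal E(\max_iu_i)\le\sum_{I\ne\emptyset}(-1)^{|I|+1}\mathcal E(u_I).$$

PROOF. For an affine law equality holds, by inclusion–exclusion. So it suffices to treat one edge with law $(t-c)_+$. Put
$$A_t=\{i\mid u_i(e^+)-c>t\},\qquad B_t=\{i\mid u_i(e^-)>t\},$$
and write $[\,\cdot\,]$ for the truth value of a statement. Then
$$\mathcal E(u_I)=\int\big([I\subset A_t]-[I\subset A_t\cap B_t]\big)\,dt.$$
The alternating sum is therefore the measure of $\{t\mid A_t\ne\emptyset,\ A_t\cap B_t=\emptyset\}$. The left side is the measure of its subset $\{t\mid A_t\ne\emptyset,\ B_t=\emptyset\}$. $\square$

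**THEOREM 6.** *Let $D\ge2$ be an integer and $k=D(2D-1)+1$. There is a finite convex function on $R^k$ which is $m$-Markov for all $m<2D$ but is not a limit of network energies.*

PROOF. Let $V$ be the set of two-element subsets of $\{1,\dots,2D\}$, and let $L_q\subset V$ consist of those containing $q$. Thus $|L_q|=2D-1$, two distinct $L_q$ have one common member, and three have none. For $S\subset V$ put
$$f(S)=\min\big\{|S|,\ 2D-1,\ \min_q(D+|S\setminus L_q|)\big\}.$$
Let $f_s$ be given by the same formula with $q=s$ omitted. The terminals are the members of $V$ and a further node $0$. Define $E$ to be the invariant function which, for $x_0=0$, equals
$$(2D-1)t_0+\int_{t_0}^\infty f(S_t)\,dt,\qquad S_t=\{v\in V\mid x_v>t\},\quad t_0<\min_v x_v.$$
Define $E_s$ from $f_s$ in the same way.

Call $q$ *heavy* for $S$ if $|S\cap L_q|>D$, that is, if $D+|S\setminus L_q|<|S|$. If two indices are heavy, then $|S|>2D$ and $|S\setminus L_q|\ge D$ for every $q$, so $f(S)=2D-1$. Therefore $f(S)<f_s(S)$ can occur only when $s$ is the sole heavy index for $S$. The sets $S_t$ are nested, and an index stays heavy as the set grows. It follows that

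$$(5.1)\qquad E\le E_s,\ \text{ and at each point equality holds for all }s\text{ but at most one}.$$

We claim that each $E_s$ is a network energy. Put $J=\{1,\dots,2D\}\setminus\{s\}$. Take interior potentials $z_v$ for $v\in V$ and $y_q$ for $q\in J$, and let
$$\mathcal E=\sum_{v}\Big[z_v-x_0+(x_v-z_v)_++\sum_{q\in v\cap J}(y_q-z_v)_+\Big]-(D-1)\sum_{q\in J}(y_q-x_0).$$
Let $x_0=0$. Minimizing over $z_v$ turns the bracket into the maximum of $x_v$ and the $y_q$ with $q\in v\cap J$. With $I_t=\{q\mid y_q>t\}$ and $t_0$ below all coordinates, the result is
$$(2D-1)t_0+\int_{t_0}^\infty G(S_t,I_t)\,dt,\qquad G(S,I)=\Big|S\cup\bigcup_{q\in I}L_q\Big|-(D-1)|I|.$$
Here $G(S,\emptyset)=|S|$, $G(S,\{q\})=D+|S\setminus L_q|$ and $G(S,J)=2D-1$. If $i=|I|$ lies between $2$ and $2D-1$, then
$$G(S,I)\ge iD-\binom i2\ge2D-1.$$
Thus $\min_IG(S,I)=f_s(S)$. A minimizer $I(S)$ is given by $J$ when $f_s(S)=2D-1$, and otherwise by the set of heavy indices in $J$. It increases with $S$, from $I(\emptyset)=\emptyset$ to $I(V)=J$. So some $y$ has $I_t=I(S_t)$ for all $t$, and the claim follows.

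By (5.1), at any given $2D-1$ points $E$ agrees with a single $E_s$, while $E\le E_s$ everywhere. Hence $E$ inherits convexity from the $E_s$, and also (2.2) for $m<2D$.

Suppose finally that $E$ is a limit of network energies. By Theorem 3 and (F3), it is a pointwise limit of polyhedral energies. In the $\alpha$th network let $u_q$ be a minimizing potential whose terminal values are $1$ on $L_q$ and $0$ elsewhere. We show that

$$(5.2)\qquad \mathcal E_\alpha(u_I)\to D,\ 1,\ 0\quad\text{according as}\quad|I|=1,\ |I|=2,\ |I|\ge3.$$

These numbers are the values of $E$ at the terminal values of $u_I$. So only upper bounds are needed, and only for $|I|\ge2$. They come from Lemma 5 with $M=2$, which is submodularity of $\mathcal E_\alpha$.

- For $I=\{q,r\}$ we get $\limsup\mathcal E_\alpha(u_I)\le2D-f(L_q\cup L_r)=1$.
- For $I=\{q,r,s\}$ write $u_I=u_{\{q,r\}}\wedge u_{\{q,s\}}$. The maximum of these two potentials equals $1$ at exactly two terminals, so the bound is $1+1-2=0$.
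- For larger $I$, write $u_I$ as the minimum of two earlier potentials with zero terminal values. The bound is $0$ by induction.

Now Lemma 5 with $M=2D$, together with (5.2), gives
$$2D-1=f(V)\le2D\cdot D-\binom{2D}2=D,$$
which is false. $\square$

The number of terminals in Theorem 6 grows with the order. We do not know whether a bounded order suffices for a fixed $k\ge4$.

**6. Integral functionals.** Let $\Omega=(0,1)^n$ and $1<p<\infty$. A *diffusion functional* on $L^p(\Omega)$ is one of the form
$$F(u)=\int_\Omega f(x,\nabla u)\,dx\quad\text{for }u\in W^{1,p}(\Omega),\qquad F(u)=+\infty\quad\text{otherwise}.$$
Here $f$ is measurable in $x$, convex in $\xi$, and satisfies $c|\xi|^p-C\le f(x,\xi)\le C(1+|\xi|^p)$. The constants $c,C>0$ may depend on $F$. Such a functional is closed proper convex.

**THEOREM 7.** *Let $n\ge3$. A closed proper convex function on $L^p(\Omega)$ is a Mosco limit of diffusion functionals if and only if it is completely Markov.*

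Let $\mathcal C$ denote the set of closed proper convex limits of diffusion functionals. It is closed, by (F1). For $h=2^{-j}$, let $V_h$ be the space of functions constant on each cube of the grid of side $h$. A function defined on a subspace is extended by $+\infty$.

LEMMA 6. For each pair of grid cubes $K$ and $K'=K+he_i$, let $\phi_{KK'}$ be a finite convex function with $\phi_{KK'}(t)\le C(1+|t|^p)$. Then
$$G(u)=\sum\phi_{KK'}(u_{K'}-u_K),\qquad u\in V_h,$$
belongs to $\mathcal C$.

PROOF. For $0<\eta<h/2$, let $K_\eta$ be the cube concentric with $K$ of side $h-\eta$. Let $B_{KK'}$ be the box, of length $\eta$ in direction $e_i$, between the facing sides of $K_\eta$ and $K'_\eta$. Let $F_\eta$ be the diffusion functional with integrand
$$\eta^{p+1}|\xi|^p+\begin{cases}\eta^{-1}|\xi|^p&\text{on each }K_\eta,\\ |B_{KK'}|^{-1}\phi_{KK'}(\eta\xi_i)&\text{on each }B_{KK'},\\0&\text{elsewhere.}\end{cases}$$
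We show that $F_\eta\to G$ as $\eta\to0$.

Given $u\in V_h$, extend it by zero, and let $u_\eta(x)$ be its mean over the cube of side $\eta$ centered at $x$. Then $u_\eta\to u$ and $|\nabla u_\eta|\le C/\eta$. Moreover $u_\eta=u_K$ on $K_\eta$, and on $B_{KK'}$ it is an affine function of $x_i$ alone. Hence $F_\eta(u_\eta)=G(u)+O(\eta)$.

Conversely, let $u_\eta\to u$ weakly with $F_\eta(u_\eta)$ bounded above. Let $\sigma_\eta$ be the $L^p$ norm of $\nabla u_\eta$ on $\bigcup K_\eta$. The mean $a_K^\eta$ of $u_\eta$ on $K_\eta$ tends to the mean of $u$ on $K$. By the Poincaré and trace inequalities, $u_\eta-a_K^\eta$ has $L^p$ norm at most $C\sigma_\eta$ on $K_\eta$ and on its sides, with $C$ independent of $\eta$.

By Jensen's inequality, the box $B_{KK'}$ contributes at least $\phi_{KK'}(t)$, where $t$ is the difference between the means of $u_\eta$ on its two ends. Thus
$$F_\eta(u_\eta)\ge\eta^{-1}\sigma_\eta^p+\sum\phi_{KK'}\big(a_{K'}^\eta-a_K^\eta+O(\sigma_\eta)\big).$$
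Each law has an affine minorant, so $\sigma_\eta\to0$. It follows that $u\in V_h$ and $\liminf F_\eta(u_\eta)\ge G(u)$. $\square$

LEMMA 7. Let $n\ge3$, and let $N$ be the energy of a polyhedral network whose terminals are the cubes of the grid of side $h$. Then $N$, viewed as a function on $V_h$, belongs to $\mathcal C$.

PROOF. Fix a small $\epsilon>0$. Choose disjoint closed cubes $B_v\subset\Omega$ with dyadic vertices, one for each node $v$. For a terminal $K$, choose $B_K$ concentric with $K$, interior to it, and with $|K\setminus B_K|<\epsilon$. Join every two of these cubes by a polygonal arc in $\Omega$ which meets $\bigcup B_v$ only at its ends. Since $n\ge3$, the arcs can be taken pairwise disjoint.

Pass to a much finer dyadic grid. The closed grid cubes meeting a given arc contain a chain, linked through common faces, between the two cubes $B_v,B_w$ joined by that arc. If the grid is fine enough, these chains avoid one another and all the other $B$'s. Attach the intermediate cubes of each chain to one of its two ends. Then attach the remaining grid cubes, one at a time, to a region with which they share a face. This divides $\Omega$ into regions $R_v\supset B_v$. Each is connected through faces, and any two have a face in common.

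Put each law of the network, suitably oriented, on a face between the corresponding regions, adding laws which fall on the same face. Put $\nu|t|^p$ on all faces interior to a region, and $0$ on the remaining faces. Let $\nu\to\infty$. By Lemma 6 and (F2), $\mathcal C$ contains the functional $G_\epsilon$ which equals $\mathcal E(y)$ at $\sum_vy(v)1_{R_v}$ and is $+\infty$ at functions not of this form.

Now let $\epsilon\to0$. If $x\in V_h$ and $y$ is a minimizing potential for $x$, then $\sum y(v)1_{R_v}\to x$, and $G_\epsilon$ has the value $N(x)$ along this sequence. If $u_\epsilon\to u$ weakly and $G_\epsilon(u_\epsilon)<\infty$, then $u_\epsilon$ has a constant value $x_K^\epsilon$ on each $B_K$. Hence $u\in V_h$ and $x^\epsilon\to u$, and so $G_\epsilon(u_\epsilon)\ge N(x^\epsilon)\to N(u)$. Thus $G_\epsilon\to N$. $\square$

PROOF OF THEOREM 7. For a smooth Markov map and $u_i\in W^{1,p}(\Omega)$ we have
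$$\nabla T_j(u)=\sum_i\partial_iT_j(u)\nabla u_i.$$
By Lemma 1 and Jensen's inequality, every diffusion functional satisfies (2.2) for such maps. Uniform approximation and lower semicontinuity extend this to all Markov maps. By Lemma 2 the members of $\mathcal C$ are completely Markov.

Conversely, let $F$ be completely Markov. By Lemma 2 and (F2) we may assume $F$ finite and continuous. Its restrictions to $V_h$ then converge to $F$ as $h\to0$. Indeed, $F$ is weakly lower semicontinuous, and each $u$ is the strong limit of its averages over the grid cubes. Each restriction is a finite completely Markov convex function of finitely many variables. By Theorem 3 it is a limit of polyhedral energies on $V_h$, and these belong to $\mathcal C$ by Lemma 7. Hence $F\in\mathcal C$. $\square$

EXAMPLE 2. Divide $\Omega$ into four cells. Let $F$ be the function of Example 1 on cellwise constant functions, and $+\infty$ elsewhere in $L^2(\Omega)$. Then $F$ is nonnegative, closed, convex, submodular and invariant, but it is not a limit of diffusion functionals. So the theorem of [5] does not carry over with nonlinear Dirichlet forms in place of Dirichlet forms.

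**7. Power laws.** The theorems of this section carry primes to match those they parallel. Fix $1<p<\infty$. Call a proper function $E$ *completely $p$-contractive* if

$$(7.1)\qquad \sum_{j=1}^lE(T_j(u))\le\sum_{i=1}^mE(u_i)$$

for all $m,l\ge1$, all $u$, and all $T:R^m\to R^l$ with $\|Ta-Tb\|_p\le\|a-b\|_p$. Apart from the normalization $T(0)=0$, this is the case of equal exponents in the generalized $p$-contraction property of [11].

**THEOREM 3′.** *A closed proper convex function $E$ on $R^k$ is a limit of energies of networks with laws $c_e|t|^p$, $c_e\ge0$, if and only if it is completely $p$-contractive.*

PROOF. The proof of Lemma 2 applies to (7.1) and these networks, with the hypothesis on $T$ in place of Lemma 1. This gives necessity, and reduces sufficiency to the case of finite $E$.

The maps $a\mapsto m^{-1/p}(a,\dots,a)$ and $(a_1,\dots,a_m)\mapsto m^{1/p-1}\sum a_i$ are admissible in (7.1). They give $E(m^{1/p}x)=mE(x)$. By continuity, $E(tx)=t^pE(x)$ for all $t\ge0$.

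The energies in question are finite, form a convex cone, and have the same homogeneity. If $E$ is not a limit of them, separation gives (3.1) for all of them, together with (3.4). If either list of points is empty, we insert the point $0$. By homogeneity the weights can be absorbed into the points, so that $\lambda_i=\mu_j=1$. Lemma 3 with $\Phi=\{|t|^p\}$ yields a map $S$, admissible in (7.1), with $S_j(u)=v_j$. This contradicts (3.4). $\square$

**THEOREM 7′.** *Let $n\ge3$. A closed proper convex function on $L^p(\Omega)$ is a Mosco limit of diffusion functionals $\int_\Omega a_\alpha(x)|\nabla u|^p\,dx$, each $a_\alpha$ being positive with $a_\alpha,1/a_\alpha\in L^\infty(\Omega)$, if and only if it is completely $p$-contractive.*

PROOF. The Jacobian $A$ of a smooth admissible map has norm at most one from $\ell_p^m$ to $\ell_p^l$. The quantity $|\xi|^p$ is a fixed multiple of the mean of $|\xi\cdot\theta|^p$ over unit vectors $\theta$. Hence
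$$\sum_j\Big|\sum_iA_{ji}\xi^i\Big|^p\le\sum_i|\xi^i|^p\qquad(\xi^1,\dots,\xi^m\in R^n).$$
Necessity now follows by mollification and passage to the limit, as in Theorem 7.

For sufficiency, repeat the proof of Theorem 7 with Theorem 3′ in place of Theorem 3. In Lemma 6 all laws are now multiples of $|t|^p$, and we replace $\phi_{KK'}(\eta\xi_i)$ by $\phi_{KK'}(\eta|\xi|)$. The integrand then has the form $a(x)|\xi|^p$. The change increases $F_\eta$, so the lower bound stands. It does not alter the value of $F_\eta$ at the averaged functions $u_\eta$, whose gradients on $B_{KK'}$ are parallel to $e_i$.

The construction in Lemma 7 adds only multiples of $|t|^p$ to the given laws. Beyond Lemma 6, its proof needs only that $N$ be finite and that minimizing potentials exist. Both hold here, since $N(x)^{1/p}$ is the distance from a point to a subspace in a finite-dimensional $\ell_p$ space. $\square$

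For $p=2$ and $n=3$, Theorem 7′ is the result of [5] in a different formulation.
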